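# Sharp Capacity of Leader-follower Formations on a Hyperboloid and its Extension to Negatively Curved Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines asymptotically how many double-integrator agents can accompany a moving leader on the hyperboloid $\mathbb H^n$, $n\ge2$. The agents have thrust at most $a$ and no speed limit. They must keep a distance $\delta$ from each other and from the leader, and stay within distance $R$ of the leader, whose speed is at most $s$. For fixed $a,s,\delta>0$ and $R\to\infty$, the largest team that a centralized causal protocol can sustain has $(\frac23+o(1))\sqrt{2a}\,R^{3/2}/(s\delta)$ agents. The constant becomes $\frac43$ if the leader is known to follow a given geodesic at speed $s$. Both constants are the same on every complete simply connected manifold of pinched negative curvature. Rigid formations hold only $O(R)$ agents.

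## I. Introduction

Leader-follower formation control asks a team of agents to stay close to a moving leader. A physical team must do so with bounded actuators and without collisions. In Euclidean space, a packed ball of radius $R$ can coast along with a uniformly moving leader, so order $R^n$ followers fit. A ball in $\mathbb H^n$ holds order $e^{(n-1)R}$ agents at rest. We ask how much of this room remains usable once the leader moves.

Cooperative control on curved spaces includes work on consensus [2] and flocking [3], [4]. The closest work is that of Shukla, Shaha, Rajeevsarathy and Sen [1]. They track a target of bounded velocity on $\mathbb H^n$ and obtain formations by parallel transport of offsets from the leader. They do not impose collision avoidance, and they leave actuator constraints and acceleration-free control open. A sign of a geometric obstruction appears in [3]: under an a priori flocking assumption, a Cucker–Smale flock on $\mathbb H^2$ either stops or becomes coplanar. That result concerns one control law.

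Negative curvature is known to congest shortest-path traffic in networks [5], [6], and finite subsets of hyperbolic space have small separators [7]. Scaling laws for conflict-free vehicle routing are known in the plane [8]. To our knowledge, the capacity of a moving formation of thrust-limited agents has not been determined in negative curvature. Our contributions are the following.

- We prove that the capacity grows like $R^{3/2}$ and find its leading constant. The upper bound covers every control law. Equivalently, the least radius for $N$ followers is asymptotic to $(9s^2\delta^2N^2/8a)^{1/3}$, compared with order $\log N$ around a leader at rest.
- We show that an unpredictable leader halves the capacity asymptotically, relative to a known geodesic leader.
- We attain the bound with an explicit centralized protocol. It needs only sparse samples of the leader's position, and neither its velocity nor its acceleration.
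- We show that rigid formations and followers of bounded speed reach only $O(R)$. Under the same constraints, the parallel-transported formations of [1] reach only $O(1)$.

The constants have a simple explanation. A fast follower must travel almost exactly along the leader's track, so all fast traffic shares one lane. At distance $r$ from the leader, its speed is at most about $\sqrt{2a(R-r)}$, because it must accelerate and brake inside the ball. The lane behind the leader therefore supplies total forward speed at most about $\delta^{-1}\int_0^R\sqrt{2a(R-r)}\,dr$, while the team needs $Ns$. The lane ahead is useful only if the leader's future is known.

Section II collects the geometry, and Section III states the problem and the main theorem. Section IV proves the upper bounds. Section V constructs the protocol. Section VI gives consequences and examples, and Section VII concludes.

## II. Preliminaries on Negative Curvature

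**Assumption 1.** $M$ is a complete simply connected Riemannian manifold of dimension $n\ge2$, with sectional curvature in $[-\kappa^2,-1]$.

The case $\kappa=1$ is $\mathbb H^n$. We use the following standard facts [9], [10].

- The distance between two constant-speed geodesics is a convex function of the parameter.
- Projection onto a closed convex set is 1-Lipschitz.
- A $\delta$-separated subset of a ball of fixed radius has bounded size, uniformly in the center.
- Triangles are no fatter than their comparison triangles in $\mathbb H^2$.

By the last fact, the distance $d(r)$ between the points at parameter $r$ on two unit-speed rays with a common origin satisfies
$$\sinh\tfrac12d(r+r')\ge e^{r'}\sinh\tfrac12d(r),\qquad r,r'\ge0.\tag{1}$$

**Definition 1** [9]. The Gromov product is $(x|z)_w=\frac12[d(w,x)+d(w,z)-d(x,z)]$.

It is 1-Lipschitz in each argument, is at most $d(w,x)$, and satisfies $(x|z)_w+(x|w)_z=d(w,z)$. There is a universal constant $\theta$ such that, for all points [9, Ch. III.H],
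$$(x|z)_w\ge\min\{(x|p)_w,(p|z)_w\}-\theta.\tag{2}$$

For a unit-speed geodesic line $\Gamma$, let $\Gamma(\zeta(x))$ be the projection of $x$ onto $\Gamma$, and let $h(x)=d(x,\Gamma)$. Triangle comparison gives $\cosh d(\Gamma(0),x)\ge\cosh h\cosh\zeta$. Hence
$$d(\Gamma(0),x)\ge h(x)+\zeta(x)-\log4.\tag{3}$$

**Lemma 1.** *Let $x(t)$ have velocity $v$ with $\|Dv/dt\|\le a$. Fix $o\in M$, and put $f=\log\cosh d(o,x)$ and $\varphi=\log\cosh h(x)$. Then, almost everywhere,*
$$\ddot f\ge\|v\|^2-\dot f^2-a\ge-a,\tag{4}$$
$$|\dot\zeta|\le\|v\|/\cosh h,\qquad\ddot\varphi\ge\dot\zeta^2\sinh^2h-a.\tag{5}$$

*Proof.* As functions on $M$, both $f$ and $\varphi$ are smooth and 1-Lipschitz. Hessian comparison gives $\operatorname{Hess}(\cosh d)(v,v)\ge\|v\|^2\cosh d$, which yields (4).

For $h>0$, let $v_\perp$ be the part of $v$ orthogonal to $\operatorname{grad}h$. It is the end value of a Jacobi field $Y$ along the perpendicular from $\Gamma$, with $\|Y(0)\|=|\dot\zeta|$ and $\langle Y(0),Y'(0)\rangle=0$. The curvature bound gives $\|Y\|''\ge\|Y\|$. Therefore
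$$\|v_\perp\|\ge|\dot\zeta|\cosh h,\qquad\operatorname{Hess}h(v,v)\ge\|v_\perp\|^2\tanh h.$$
Since $\operatorname{Hess}\varphi\ge\tanh h\operatorname{Hess}h$, we obtain (5). The case $h=0$ follows by continuity. ∎

## III. Formation-capacity Problem Formulation

Fix $a,s,\delta>0$.

**Assumption 2.** The leader's path $y:[0,\infty)\to M$ is $s$-Lipschitz and starts at a given point.

The followers obey $\dot x_i=v_i$ and $Dv_i/dt=u_i$ with measurable inputs. Their initial states may be chosen. They form an *escort* of $y$ if, at all times,

- **(C1)** $\|u_i\|\le a$;
- **(C2)** $d(x_i,x_j)\ge\delta$ for $i\ne j$;
- **(C3)** $\delta\le d(x_i,y)\le R$.

**Definition 2.** A *causal protocol* assigns an escort to every leader satisfying Assumption 2, so that leaders agreeing on $[0,t]$ receive escorts agreeing on $[0,t]$. Let $N_{\rm c}(R)$ be the largest number of followers admitting a causal protocol. Let $N_{\rm g}(R)$ be the largest size of an escort of a given geodesic leader $y(t)=\Gamma(st)$.

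**Theorem 1.** *Under Assumptions 1 and 2, as $R\to\infty$,*
$$N_{\rm c}(R)=\Big(\frac23+o(1)\Big)\frac{\sqrt{2a}}{s\delta}R^{3/2},\qquad N_{\rm g}(R)=\Big(\frac43+o(1)\Big)\frac{\sqrt{2a}}{s\delta}R^{3/2}.$$
*The first formula is unchanged if the leader's acceleration is also bounded by any fixed $b>0$.*

The formulas are invariant under rescaling of lengths. They therefore hold whenever the curvature lies between two negative constants.

Throughout, $R$ is large relative to all fixed parameters, and
$$\Lambda=3\log R,\qquad\ell=R^{2/3},\qquad L=R^{5/6}.$$
Implied constants depend only on fixed parameters.

## IV. Limits on Every Formation Controller

We first bound the speed of one follower, and then the total progress of the team.

**Lemma 2.** *There is $C_0=C_0(a,s)$ such that every follower in an escort satisfies*
$$\|v(t)\|\le\sqrt{2a\big(R-d(x(t),y(t))\big)}+C_0,\qquad t\ge R.$$

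*Proof.* Fix $t_0\ge R$. Take $o=y(t_0)$ in Lemma 1 and put $d_0=d(o,x(t_0))$. Then $f(t)\le R+s|t-t_0|$. We use only times within $O(\sqrt R)$ of $t_0$, so we may reverse time and assume $\dot f(t_0)\ge0$.

By (4), $f\ge d_0-\log2-a/2$ on $[t_0,t_0+1]$. For $t$ in this interval and $\tau>0$, (4) also gives
$$f(t)+|\dot f(t)|\tau-\tfrac12a\tau^2\le\max_\pm f(t\pm\tau)\le R+s(1+\tau).$$
Put $H=R-d_0+s+\log2+a/2$ and choose $\tau=\sqrt{2H/a}$. We obtain $|\dot f|\le A:=s+\sqrt{2aH}$ on the interval. Integrating (4) gives
$$\int_{t_0}^{t_0+1}\|v\|^2dt\le2A+A^2+a.$$
The speed changes by at most $a$ on the interval, so $\|v(t_0)\|\le A+1+\sqrt a+a$. ∎

**Lemma 3.** *Fix $0<\varepsilon<\delta/2$. Consider any escort of size $N$ and any line $\Gamma$, and write $\zeta_i=\zeta(x_i)$. For $0\le\mu\le R$ and every bounded interval $I\subset[R,\infty)$ with $|I|\ge R$,*
$$\frac1{|I|}\int_I\sum_i|\dot\zeta_i|\,\mathbf 1_{\{\zeta_i\le\zeta(y)+\mu\}}\,dt\le\frac1{\delta-2\varepsilon}\int_{-R}^{\mu}\sqrt{2a(R-|r|)}\,dr+\varepsilon N+C_\varepsilon R.\tag{6}$$

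*Proof.* Write $h_i=h(x_i)$ and $r_i=\zeta_i-\zeta(y)$, so that $|r_i|\le d(x_i,y)\le R$.

**Followers with $h_i\le\varepsilon$:** Their coordinates $r_i$ are $(\delta-2\varepsilon)$-separated, so there are $O(R)$ of them. Lemma 2 gives $|\dot\zeta_i|\le\sqrt{2a(R-|r_i|)}+C_0$. This bound is monotone on each side of zero. Comparing the sum with an integral bounds their contribution by the first term on the right of (6), plus $O(R)$.

**Followers with $h_i>\varepsilon$:** Lemma 2 gives $|\dot\varphi|=O(\sqrt R)$ for every follower. By (5), the mean of $\dot\zeta_i^2\sinh^2h_i$ over $I$ is therefore at most $2a$. Now use
$$|\dot\zeta_i|\le\frac{\varepsilon}{4a}\dot\zeta_i^2\sinh^2h_i+\frac a{\varepsilon\sinh^2h_i}.$$
The first terms contribute at most $\varepsilon N/2$ in total. Choose a constant $h_0$ such that the second term is at most $\varepsilon/2$ when $h_i\ge h_0$. By packing, only $O(R)$ followers have $h_i<h_0$ at any time. For each of those with $h_i>\varepsilon$, the second term is at most $a/(\varepsilon\sinh^2\varepsilon)$. Adding the contributions proves (6). ∎

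The next lemma finds a direction that diverges from a given set of points. Both the unpredictable leader and the protocol will use it.

**Lemma 4.** *Fix $0<\eta\le1$. Let $d(p,w)=r\ge1$, and let $F\subset M$ have at most $R^2$ points. There is a unit-speed geodesic $g$ with*
$$g(-r)=p,\qquad d(g(0),w)\le\eta,\qquad(g(r)|z)_w\le\Lambda\quad\text{for all }z\in F.$$

*Proof.* Put $J=|F|+1$. The sphere of radius $r$ about $p$ is connected and contains $w$ and its antipode. It therefore contains points $w_1,\dots,w_J$ with $d(w,w_j)=j\eta/J$. Let $g_j(-r)=p$, $g_j(0)=w_j$ and $q_j=g_j(r)$.

For $j\ne k$, (1) gives $d(q_j,q_k)\ge2r-2\log(J/\eta)$. Hence
$$(q_j|q_k)_w\le\eta+\log(J/\eta)\le\Lambda-\theta.$$
By (2), each $z\in F$ has $(q_j|z)_w>\Lambda$ for at most one $j$. At least one candidate remains. ∎

*Proof of the upper bounds in Theorem 1.*

**Geodesic leader:** Each $\zeta_i$ increases by at least $s|I|-2R$ over $I$. Apply (6) with $\mu=R$ and let $|I|\to\infty$:
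$$(s-\varepsilon)N\le\frac43\frac{\sqrt{2a}\,R^{3/2}}{\delta-2\varepsilon}+C_\varepsilon R.$$
Let $R\to\infty$ and then $\varepsilon\to0$.

**Construction of an unpredictable leader:** Fix a causal protocol. By discarding followers, it suffices to treat $N\le R^2-2$. Put $T'=\ell/s+\sqrt\ell$, $t_k=kT'$ and $c_{-1}=c_0=y(0)$.

Suppose the leader rests at $c_k$ at time $t_k$. Causality determines the set
$$F_k=\{c_0,c_{k-1},x_1(t_k),\dots,x_N(t_k)\}.$$
Lemma 4 provides $c_{k+1}$ with $|d(c_k,c_{k+1})-\ell|\le1$ and $(c_{k+1}|z)_{c_k}\le\Lambda$ for all $z\in F_k$. The leader travels straight there and rests until $t_{k+1}$. This is possible with speed at most $s$ and acceleration at most $b$. The distances $D_k=d(c_0,c_k)$ satisfy
$$D_{k+1}\ge D_k+\ell-1-2\Lambda.\tag{7}$$
Stop the leader at $c_K$, and let $\Gamma(0)=c_0$ and $\Gamma(D_K)=c_K$.

**No follower is far ahead at a turn:** Put $\Lambda'=\Lambda+\theta$. We claim that
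$$(z|c_K)_{c_k}\le\Lambda',\qquad z\in F_k,\quad0\le k<K.\tag{8}$$
This holds for $k=K-1$. If it holds for $k+1$, then $c_k\in F_{k+1}$ gives $(c_{k+1}|c_K)_{c_k}\ge\ell-1-\Lambda'>\Lambda'$. Since $(z|c_{k+1})_{c_k}\le\Lambda$, (2) gives (8) for $k$.

Taking $z=c_0$ in (8) gives
$$\zeta(c_k)\ge D_K-d(c_k,c_K)\ge D_k-2\Lambda'.\tag{9}$$
For $z=x_i(t_k)$, (8) and the triangle inequality give
$$d(c_0,z)-d(z,c_K)\le2D_k-D_K+2\Lambda'.$$
By (3) and $d(z,c_K)\le h(z)+|D_K-\zeta(z)|$, the left side is at least $2\min\{\zeta(z),D_K\}-D_K-\log4$. Thus $\min\{\zeta(z),D_K\}\le D_k+\Lambda'+1$. By (7), this minimum is not $D_K$. Using (9),
$$\zeta_i(t_k)\le\zeta(c_k)+3\Lambda'+1,\qquad k<K.\tag{10}$$

**Counting the progress:** For $k\le K-2$, (10) shows that the level $\zeta(c_k)+2\ell$ exceeds both $\zeta_i(t_k)$ and $\zeta_i(t_{k+1})$. During the leg, this level is at most $\zeta(y)+4\ell$. Differentiating the minimum of $\zeta_i$ and this level gives
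$$\zeta_i(t_{k+1})-\zeta_i(t_k)\le\int_{t_k}^{t_{k+1}}|\dot\zeta_i|\,\mathbf 1_{\{\zeta_i\le\zeta(y)+4\ell\}}\,dt.$$

Let $k_0$ be the first index with $t_{k_0}\ge R$. Sum over $i$ and over $k_0\le k\le K-2$. By (9) and (C3), the left side is at least $N(D_{K-1}-D_{k_0}-2\Lambda'-2R)$. Apply (7), and (6) with $\mu=4\ell$, and let $K\to\infty$:
$$\Big(\frac{\ell-1-2\Lambda}{T'}-\varepsilon\Big)N\le\frac{\frac23\sqrt{2a}\,R^{3/2}+4\ell\sqrt{2aR}}{\delta-2\varepsilon}+C_\varepsilon R.$$
Letting $R\to\infty$ and then $\varepsilon\to0$ proves the bound. ∎

## V. A Capacity-achieving Formation Protocol

The followers wait on a large sphere around the leader. As the sphere moves, they drift closer to each other. Each follower therefore periodically flies inward, passes a *gate* at a safe distance from the leader, and flies outward in a fresh direction.

The flights are grouped into platoons, an idea familiar from automated highways [11]. The gates are selected by a ball-growing argument of the kind used in [12].

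Fix $0<\eta\le\min\{1,\delta/4\}$ and put $\sigma=\delta+4\eta$.

**Lemma 5.** *Let $\gamma_1,\dots,\gamma_J$ be unit-speed rays from one point, with $J\le R^2$, and put $d_{ij}(r)=d(\gamma_i(r),\gamma_j(r))$. There are $D\in[L,2L]$ and a set of $O(J\Lambda^2/L)$ exceptional indices such that, for nonexceptional $i,j$,*
$$d_{ij}(D)\le8\Lambda\quad\Longrightarrow\quad d_{ij}\le2\eta\ \text{ on }[0,D+\sigma].$$

*Proof.* By (1), $d_{ij}$ is nondecreasing, and for $r\ge L$ the bound $d_{ij}(r)\le9\Lambda$ implies $d_{ij}(r-5\Lambda)\le\eta$.

Let $n_i(r)=\#\{j:d_{ij}(r)\le\eta\}$. Consider the levels $r\in5\Lambda\mathbb Z\cap[L+\sigma,2L]$. Call $i$ exceptional at $r$ if $n_i(r-5\Lambda)\ge2n_i(r)$. Each index is exceptional at no more than $\log_2J$ levels. Hence some level $r$ has $O(J\Lambda^2/L)$ exceptional indices. Put $D=r-\sigma$.

Let $i,j$ be nonexceptional, with $d_{ij}(D)\le8\Lambda$ and $n_i(r)\le n_j(r)$. Suppose $d_{ij}(r)>2\eta$. The two sets counted by $n_i(r)$ and $n_j(r)$ are then disjoint, and their points lie within $9\Lambda$ of $\gamma_i(r)$. This gives $n_i(r-5\Lambda)\ge2n_i(r)$, a contradiction. ∎

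### A. The protocol

Fix an integer $B\ge3$ and set
$$\rho=R-3\ell,\qquad T=\ell/s,\qquad W=\sqrt{2aR},\qquad G=7\Lambda,$$
$$P=\big\lfloor T-3\sqrt{R/a}\big\rfloor,\qquad Q=\Big\lfloor\frac W{B(\sigma+\eta)}\Big\rfloor.$$
For $m=1,\dots,B-2$, put
$$\alpha_m=R\Big(1-\frac{(m+1)^2}{B^2}\Big),\qquad\nu_m=\Big\lfloor\frac{\alpha_m-3L}{\ell+3\Lambda}\Big\rfloor.$$

Round $k$ is the interval $[kT,(k+1)T]$. *Class* $m$ consists of $\nu_m$ groups of $PQ$ followers. These groups are *active* in cyclic order, one per round. The team size is
$$N=PQ\sum_m\nu_m=(1+o(1))\frac{\sqrt{2a}\,R^{3/2}}{s(\delta+5\eta)}\cdot\frac1B\sum_{m=2}^{B-1}\Big(1-\frac{m^2}{B^2}\Big).\tag{11}$$

At time $kT$ the protocol receives a center $c_k$ with $d(c_{k-1},c_k)\le\ell$, where $c_{-1}=c_0$.

**Initialization.** Choose $w$ with $d(c_0,w)=L$. Apply Lemma 4 at $w$ a total of $N$ times, with $r=\rho-L$. Each time, let $F$ consist of $c_0$ and the positions already chosen, and place a follower at rest at $g(r)$.

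Each round has three steps. Write $c=c_k$.

**Step 1 (Shift).** Every follower moves along its ray $\gamma_i$ from $c$ and stops at $p_i=\gamma_i(\rho)$. Inactive followers stay there for the rest of the round.

**Step 2 (Routes).** Apply Lemma 5 to the rays of the $O(R^{7/6})$ active followers. Put $\rho'=\rho-D$, and let $w_i=\gamma_i(D)$ be the gate of follower $i$. For each active follower in turn, Lemma 4 gives a geodesic $g_i$ with
$$g_i(-\rho')=p_i,\qquad d(g_i(0),w_i)\le\eta.$$
Its landing point is $q_i=g_i(\rho')$. Here $F$ consists of $c$, all the $p_j$, and the landing points already chosen in this round.

**Step 3 (Flights).** Divide the active followers into $P$ platoons, each with $Q$ members of every class. Give each member of class $m$ an offset
$$\beta_i\in[(m-1)W/B,\ mW/B-G].\tag{12}$$
Two offsets in one platoon must differ by at least $\sigma$, and by at least $G$ if either follower is exceptional. There is room for this: $W/B-Q\sigma$ has order $\sqrt R$, while the extra gaps total $O(R^{1/3}\Lambda^3)$.

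Each active follower first backs up to $g_i(-\rho'-\beta_i)$ and stops. Let $U$ be the motion on $\mathbb R$ that leaves $-\rho'$ from rest at time zero, accelerates at rate $a$ up to the origin, and brakes at rate $a$ to rest at $\rho'$. Extend it by constants, so that $\dot U=\sqrt{2a(\rho'-|U|)}$. The platoons depart at unit time intervals. A follower with departure time $\tau_i$ moves by
$$x_i(t)=g_i(\lambda_i(t)),\qquad\lambda_i(t)=U(t-\tau_i)-\beta_i.\tag{13}$$
After all platoons have stopped, each active follower advances to $q_i$ and stops.

All short moves use full acceleration followed by full braking.

### B. Safety of the protocol

**Theorem 2.** *Under Assumption 1, for fixed $\eta,B$ and large $R$, the protocol satisfies (C1) and (C2) for every sequence of centers with $d(c_{k-1},c_k)\le\ell$. Throughout round $k$,*
$$d(x_i,c_k)\le R-\ell,\qquad(x_i|p_i)_{c_k}\ge L-2\Lambda.\tag{14}$$

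*Proof.* **Landing points:** We have $|d(w_i,q_i)-\rho'|\le\eta$ and $(q_i|c)_{w_i}\le\Lambda$. Hence
$$|d(c,q_i)-\rho|\le3\Lambda.\tag{15}$$
If $z$ is some $p_j$ or an earlier $q_j$, then $d(w_i,z)\ge\rho'-3\Lambda$. Since $(q_i|z)_{w_i}\le\Lambda$,
$$d(q_i,z)\ge2\rho'-6\Lambda\ge2\rho-6L.\tag{16}$$
The same estimates hold for the initial positions, which we regard as landing points of round $-1$.

By (15), every shift has length at most $\ell+3\Lambda$. All short moves therefore take time $o(\sqrt R)$, and the flights take at most $P+2\sqrt{2R/a}$. The round fits into time $T$, and (C1) holds.

**Waiting points:** Let $\alpha(i)$ and $\nu(i)$ be the parameters of the class of $i$. At the end of the last round in which $i$ or $j$ was active, their distance was at least $2\rho-6L$. Since then, each has made at most $\min\{\nu(i),\nu(j)\}$ shifts, including the current one. Thus
$$d(p_i,p_j)\ge2\rho-2\min\{\alpha(i),\alpha(j)\},\tag{17}$$
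and the same bound holds during the shift.

By (16) and (17), endpoints $p$ or $q$ belonging to different followers are at least $R/B^2$ apart. In particular, all short moves are safe.

**Distance from the center:** For $-\rho'\le\lambda\le0$, convexity gives
$$d(g_i(\lambda),\gamma_i(D-\lambda))\le\eta.\tag{18}$$
For $0\le\lambda\le\rho'$, (15) gives $d(c,g_i(\lambda))\ge D+\lambda-3\Lambda$, while $d(p_i,g_i(\lambda))=\rho'+\lambda$. In both ranges, $(g_i(\lambda)|p_i)_c\ge D-2\Lambda$. Moreover,
$$d(c,g_i(\lambda))\le D+\eta+|\lambda|.\tag{19}$$
At all other times the follower is within $2\ell$ of $p_i$. This proves (14).

**Location of a possible conflict:** Suppose $d(x_i,x_j)<\delta$ during the flights.

If $x_j$ is within $W$ of $p_j$, then $d(c,x_i)\ge\rho-W-\delta$. By (19), $x_i$ is within $W+\sigma$ of one of its own endpoints. This contradicts the separation of endpoints. Hence both followers are active, and $|\lambda_i|,|\lambda_j|\le\rho'$.

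Each is at distance $\rho'-|\lambda|$ from its nearer endpoint. There are two cases.

1. If $\lambda_i,\lambda_j\le0$, then (18) gives $|\lambda_i-\lambda_j|<\sigma$. Also, (17) gives $|\lambda_i|+|\lambda_j|<2\min\{\alpha(i),\alpha(j)\}+\delta$.
2. If either parameter is positive, then (16) gives $|\lambda_i|+|\lambda_j|<6\Lambda+\delta\le G$.

In both cases,
$$|\lambda_i-\lambda_j|<G,\qquad|\lambda_i|,|\lambda_j|\le\min\{\alpha(i),\alpha(j)\}+G.\tag{20}$$

**Different platoons:** Let $i$ depart first and belong to class $m$. By (20) and monotonicity of $U$, we have $|U|\le\alpha_m+G+W$ on $[t-\tau_j,t-\tau_i]$. On this interval,
$$\dot U\ge\sqrt{2a(\rho'-\alpha_m-G-W)}=(1-o(1))\frac{(m+1)W}B\ge\frac{mW}B.$$
The interval has length at least one. By (12) and (13), $\lambda_i-\lambda_j\ge mW/B-\beta_i\ge G$. This contradicts (20).

**The same platoon:** Now $|\lambda_i-\lambda_j|=|\beta_i-\beta_j|\ge\sigma$, so case 2 holds. By (20), neither follower is exceptional. Also $d(w_i,w_j)\le G+\delta+2\eta\le8\Lambda$. Lemma 5 and (18) give
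$$d(g_i(\lambda),g_j(\lambda))\le4\eta,\qquad-\sigma\le\lambda\le0.$$

Label the followers so that $\lambda_i>0$ and $\lambda_i-\lambda_j\ge\sigma$. The function $\psi(\lambda)=d(x_i,g_j(\lambda))$ is convex and 1-Lipschitz. On $[-\sigma,0]$ it differs from $\lambda_i-\lambda$ by at most $4\eta$.

If $\lambda_j\ge-\sigma$, it follows that $\psi(\lambda_j)\ge\lambda_i-\lambda_j-4\eta\ge\delta$. If $\lambda_j<-\sigma$, then $\psi(-\sigma)\ge\lambda_i+\delta\ge\psi(0)$, and convexity gives $\psi(\lambda_j)\ge\psi(-\sigma)\ge\delta$. Both contradict the supposed conflict, so (C2) holds. ∎

*Proof of the lower bounds in Theorem 1.*

**Unpredictable leader:** Take $c_k=y(kT)$. The protocol is causal, and $d(y,c_k)\le\ell$ during round $k$. By (14),
$$L-2\Lambda-\ell\le d(x_i,y)\le R,$$
which gives (C3). In (11), let $R\to\infty$, and then $B\to\infty$ and $\eta\to0$. The resulting constant is $\int_0^1(1-r^2)\,dr=\frac23$.

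**Geodesic leader:** Fix a horizon $KT$, and put $z_-=\Gamma(-L)$ and $z_+=\Gamma(K\ell+L)$. Run the protocol with $c_k=\Gamma(k\ell)$, initialized with $w=z_-$.

We claim that $(x_i|z_-)_{c_k}\ge L/2$ at the start of round $k$. Initially this product is at least $L-\Lambda$. If the claim holds for $k$, then (14) and (2) give
$$(x_i|z_-)_{c_k}\ge L/2-\theta\quad\text{throughout the round}.$$
Let $z$ be the follower's position at the end of the round. Since $(z_-|c_{k+1})_{c_k}=0$, (2) forces $(z|c_{k+1})_{c_k}\le\theta$. Therefore
$$(z|z_-)_{c_{k+1}}=(z|z_-)_{c_k}+\ell-(z|c_{k+1})_{c_k}\ge L/2,$$
which proves the claim. In particular, $(x_i|z_-)_y\ge L/3$ at all times.

Apply the same construction to the leader $y(KT-t)$, using $z_+$, and then reverse time. This gives a second escort $x_j'$ of $y$ on $[0,KT]$, with $(x_j'|z_+)_y\ge L/3$. If $d(x_i,x_j')<\delta$, then (2) would give
$$0=(z_-|z_+)_y\ge L/3-\delta-\theta>0.$$
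The two teams thus form one escort of size $2N$ on $[0,KT]$.

These escorts start at rest in a fixed compact ball and have bounded accelerations. By Arzelà–Ascoli, a subsequence converges in $C^1$ on compact intervals as $K\to\infty$. Conditions (C2) and (C3) pass to the limit, as does (C1) by weak-* compactness of the inputs. Hence $N_{\rm g}(R)\ge2N$, and (11) completes the proof. ∎

## VI. Consequences and Examples

### A. Arbitrary initial positions and imperfect measurements

**Corollary 1.** *Under Assumptions 1 and 2, fix $\varepsilon>0$ and $E\ge0$. Let $R$ be large, and let $N\le(\frac23-\varepsilon)\sqrt{2a}\,R^{3/2}/(s\delta)$ followers start at rest at any $\delta$-separated positions. Some causal protocol satisfies (C1) and (C2) always, and (C3) after a finite time. It uses one sample of the leader's position, with error at most $E$, every $\Theta(R^{2/3})$ time units.*

A bounded measurement delay is a special case of such an error.

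*Proof.* Design the protocol for a speed $s'>s$, choosing $s',\eta,B$ so that (11) is at least $N$. Leave the extra places empty. Choose $c_0$ at distinct positive distances from the followers.

First dilate the configuration radially from $c_0$, until the radii exceed $R$ and differ by at least $\delta$. By convexity, no mutual distance decreases. Next move each follower on its own sphere to the ray through its assigned initial position. Finally move it inward to that position. These rays are $\delta$-separated beyond radius $\rho-3\Lambda$, by (15), (16) and projection onto the ball of that radius. Performed slowly, all these moves satisfy (C1) and (C2).

Now start the rounds, with $T=\ell/s'$. Obtain each new center by moving the old one a distance $\ell$ toward the new sample, stopping if the sample is reached. Successive samples are at most $sT+2E<\ell$ apart. After finitely many rounds, the centers therefore equal the samples. From then on $d(y,c_k)\le\ell$ during round $k$, and (14) gives (C3). ∎

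### B. Conventional formations

**Corollary 2.** *Under Assumption 1, consider an escort of a geodesic leader of speed $s$.*

*(i) If all follower speeds are at most a fixed $V$, then $N=O(R)$.*

*(ii) If all distances between followers are constant, then $N=O(R)$.*

*(iii) Let $M=\mathbb H^n$, and let $x_i=\exp_y\xi_i$ with $D\xi_i/dt=0$, as for the virtual targets of [1]. If the same initial offsets give an escort for every direction of the leader, then $N=O(1)$.*

*Proof.* **Part 1:** Choose $h_0$ with $V/\cosh h_0\le s/2$. By (5) and packing, $\sum_i|\dot\zeta_i|\le sN/2+O(R)$. The long-time mean of $\sum_i\dot\zeta_i$ is $sN$, so $N=O(R)$.

**Part 2:** Let $v_i^\perp,v_j^\perp$ be the components normal to the segment from $x_i$ to $x_j$. For the corresponding Jacobi field $Y$, the second variation formula gives
$$0=\frac{d^2}{dt^2}d(x_i,x_j)\ge\int(\|Y'\|^2+\|Y\|^2)-2a\ge\tanh(\delta/2)\big(\|v_i^\perp\|^2+\|v_j^\perp\|^2\big)-2a.$$
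Thus the normal components are at most $V_0=\sqrt{2a/\tanh(\delta/2)}$. The components along the segment are equal, since the distance is constant.

If no speed ever exceeds $3V_0$, use (i). Otherwise, at some time all speeds exceed $2V_0$. Each $v_i$ is then within $\pi/6$ of the line joining $x_i$ to any other follower. Write $i\to j$ when $v_i$ points toward $x_j$ up to this angle. Exactly one of $i\to j$ and $j\to i$ holds.

If $i\to j\to k$, the angle at $x_j$ is at least $2\pi/3$. Triangles have angle sum at most $\pi$, so there are no 3-cycles and the relation is a total order. Number the followers in this order. The comparison law of cosines gives $d(x_1,x_{k+1})\ge d(x_1,x_k)+\delta/2$. Hence $N\le4R/\delta+1$.

**Part 3:** Let the leader move orthogonally to $\xi_i$, and put $r=\|\xi_i\|$. The follower traces an equidistant curve of geodesic curvature $\tanh r$ at speed $s\cosh r$. Thus (C1) requires $s^2\sinh r\cosh r\le a$. All followers therefore start in a ball whose radius is independent of $R$, and packing applies. ∎

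A single file along the leader's geodesic attains order $R$ in (i) and (ii).

### C. The role of strictly negative curvature

Nonpositive curvature and exponential volume growth do not imply Theorem 1. In $\mathbb H^2\times\mathbb H^2$, take order $e^{R/2}$ followers. In each factor, place their coordinates at $\delta$-separated points of a circle of radius $R/2$ about the leader's coordinate.

Hold one factor fixed. In the other, move the coordinates along geodesics to a similar arrangement about the latest sample of the leader. Then exchange the roles of the factors, and repeat. The fixed factor prevents all collisions. Each stage takes time $O(\sqrt R)$, so the followers stay within $R/\sqrt2+O(\sqrt R)$ of the leader. The causal capacity of this space is therefore exponential in $R$.

## VII. Conclusion

On $\mathbb H^n$, and on every manifold satisfying Assumption 1, a moving leader reduces the number of thrust-limited, collision-free followers from exponential in $R$ to order $R^{3/2}$. We found the leading constant for an unpredictable leader and for a known geodesic leader. Neither constant depends on the dimension or the curvature. Reaching this order requires a formation that changes shape and follower speeds that grow with $R$.

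The results are asymptotic with $a,s,\delta$ fixed, and lower-order terms may dominate at moderate radii. The protocol is centralized and assumes that followers execute their routes exactly. The capacity under local communication, or under noise in the followers' own states, remains open.
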